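\documentclass[journal,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}

\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\BS}{B^{\mathrm{S}}}
\newcommand{\BD}{B^{\mathrm{D}}}
\newcommand{\BDS}{B^{\mathrm{D,S}}}
\newcommand{\Near}{\Omega_{\mathrm{near}}}
\newcommand{\Far}{\Omega_{\mathrm{far}}}

\begin{document}

\title{A Short Proof of the Sequence Reconstruction Bound for the
Single-Deletion Single-Substitution Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of distinct reads needed to reconstruct a codeword is
governed by the largest intersection of two error balls. For the
$q$-ary single-deletion single-substitution channel, Song, Cai and
Quek proved that the error balls of two sequences of length
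$n\geq\max\{\frac{q+23}{2},\frac{5q+19}{q-1}\}$ and Hamming distance
at least $2$ share at most $2qn-3q-2-\delta_{q,2}$ sequences, where
$\delta$ is the Kronecker delta, and that this bound is attained.
Their proof works through twenty classes of pairs of subsequences.
In this work, we give a short, self-contained proof of the bound and
of its tightness, valid for all $q\geq2$ and $n\geq\frac{q+23}{2}$.
It divides the intersection into two parts, and its main step is to
explain each common read by two deletions that are as close together
as possible.
\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{uppose} that a receiver holds several distinct noisy
copies, called reads, of one codeword and has to identify that
codeword. This is Levenshtein's sequence reconstruction problem
\cite{Lev-IT,Lev-JCTA}, which arises for instance in DNA data storage.
A set of reads is ambiguous exactly when it lies in the error balls of
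two different codewords. Hence $N$ reads always suffice if and only if
any two such balls share fewer than $N$ sequences.

Levenshtein treated channels with a single type of error. Later work
considered deletion-correcting codes over the deletion channel
\cite{Gabrys,Pham} and the insertion channel \cite{Sala}, as well as
codes designed for a given number of reads \cite{Cai}. Abu-Sini and
Yaakobi \cite{AbuSini} studied binary reads that suffer both an
insertion and a substitution.

For one deletion and one substitution, Song, Cai and Quek \cite{SCQ}
proved that the largest intersection over $q$-ary sequences at Hamming
distance at least $2$ has size $2qn-3q-2-\delta_{q,2}$, provided that
the length satisfies $n\geq\max\{\frac{q+23}{2},\frac{5q+19}{q-1}\}$.
They sort the pairs of subsequences that can produce a common read
into twenty classes, determine each class, remove overlaps, and finish
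with eight cases. Independently, Li, Sun and Ge \cite{LSG} obtained
the binary bound $4n-9$, also allowing Hamming distance $1$. They
distinguish six cases, according to the intersection sizes of the
deletion balls and of the substitution balls, and use the structure of
the two sequences in each. Case divisions also underlie the subsequent
papers \cite{LSG26}, on a constant number of reads, and \cite{SCQ26},
on two substitutions.

In this work, we prove the theorem of \cite{SCQ} without such a
classification. Deleting the first or the last position at which the
two sequences differ gives four subsequences, which we call corners.
The common reads within distance $1$ of a corner are bounded by a
crude estimate on Hamming balls. For every other common read we choose
the two deletions as close together as possible, and one inequality
then locates them. The proof quotes no earlier result. It needs only
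$n\geq\frac{q+23}{2}$, which is a weaker assumption when
$q\in\{2,3\}$; for $q=2$, essentially this range is already covered in
\cite{LSG}.

Several ingredients are not new. The distance formula in Observation~2
is from \cite{SCQ}, and our extremal pair is a variant of the examples
given there. The two families that make up most of an extremal
intersection, namely substitutions in a common subsequence and
deletions from a common Hamming neighbor, appear in both \cite{SCQ}
and \cite{LSG}. The simplification comes from the division by corners
together with Lemmas~\ref{lem-off} and~\ref{lem-closest}.

Section II states the theorem and collects some elementary facts.
Section III divides the intersection and locates the deletions.
Section IV counts the two parts and proves the theorem, and Section V
concludes.

\section{Problem description and main result}

Write $[a,b]=\{i\in\mathbb Z:a\leq i\leq b\}$, $[n]=[1,n]$ and
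$\Sigma_q=[0,q-1]$, and let $\dH$ denote the Hamming distance. For
$\bm x=x_1\cdots x_n\in\Sigma_q^n$ and $j\in[n]$, let $\bm x^j$ be the
sequence left after deleting $x_j$. The \emph{substitution ball}
$\BS(\bm w)$ consists of the sequences at Hamming distance at most $1$
from $\bm w$. The \emph{deletion ball} and the \emph{single-deletion
single-substitution ball} of $\bm x$ are
$$\BD(\bm x)\triangleq\{\bm x^j:j\in[n]\}
\quad\text{and}\quad
\BDS(\bm x)\triangleq\bigcup_{j\in[n]}\BS(\bm x^j).$$
For each of these balls $B$, we abbreviate $B(\bm x)\cap B(\bm y)$ to
$B(\bm x,\bm y)$. The following statement contains
\cite[Theorem~1]{SCQ}.

\begin{thm}\label{thm-main}
Let $q\geq2$ and $n\geq\frac{q+23}{2}$. If $\bm x,\bm y\in\Sigma_q^n$
and $\dH(\bm x,\bm y)\geq2$, then
$$|\BDS(\bm x,\bm y)|\leq 2qn-3q-2-\delta_{q,2}.$$
Equality holds for some pair with $\dH(\bm x,\bm y)=2$.
\end{thm}

We keep the assumptions of the theorem until its proof is complete. In
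particular, $n\geq13$.

\subsection{Intersections of substitution balls}

A substitution ball in $\Sigma_q^{n-1}$ has
$V\triangleq1+(q-1)(n-1)$ elements, and the bound to be proved can be
written as
\begin{equation}\label{eq-split}
2qn-3q-2-\delta_{q,2}=(2V-q)+(2n-6-\delta_{q,2}).
\end{equation}

\begin{rem}\label{rem-sub}
The set $\BS(\bm w,\bm w')$ has $q$ elements if $\dH(\bm w,\bm w')=1$,
and is empty if $\dH(\bm w,\bm w')\geq3$. If $\dH(\bm w,\bm w')=2$, it
has two elements, each obtained by copying one of the two differing
symbols of $\bm w'$ into $\bm w$.
\end{rem}

\subsection{Two observations and a lemma}

\textbf{Observation 1} (cf.\ \cite[Lemma~5]{AbuSini}): The $i$th
symbol of $\bm x^j$ is $x_i$ if $i<j$, and $x_{i+1}$ if $i\geq j$.
Hence, for $j\leq k$, the sequences $\bm x^j$ and $\bm x^k$ differ
exactly at the positions $i\in[j,k-1]$ with $x_i\neq x_{i+1}$.

Now let $d=\dH(\bm x,\bm y)$ and put
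$$S\triangleq\{i\in[n]:x_i\neq y_i\}=\{i_1<\cdots<i_d\},\qquad
T\triangleq\{i\in[n-1]:x_{i+1}\neq y_i\}.$$
Comparing $\bm x^j$ with $\bm y^k$ symbol by symbol gives the next
formula.

\textbf{Observation 2} (\cite{SCQ}): For $j\leq k$,
$$\dH(\bm x^j,\bm y^k)
=|S\cap[1,j-1]|+|T\cap[j,k-1]|+|S\cap[k+1,n]|.$$

Our first lemma says that a substitution ball has few elements in
$\BDS(\bm y)$ unless its center is a subsequence of $\bm y$. A related
binary statement, with $\BD$ in place of $\BDS$, is
\cite[Lemma~2.14]{LSG}.

\begin{lem}\label{lem-off}
For any $\bm y\in\Sigma_q^n$ and
$\bm w\in\Sigma_q^{n-1}\setminus\BD(\bm y)$, we have
$|\BS(\bm w)\cap\BDS(\bm y)|\leq4q-3$.
\end{lem}
\begin{IEEEproof}
We may assume that the intersection is nonempty. Let $k_1$ and $k_2$
be the least and the greatest $k$ with $\dH(\bm w,\bm y^k)\leq2$. Let
$I$ be the set of positions at which $\bm w$ differs from
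$\bm y^{k_1}$ or from $\bm y^{k_2}$, so that $|I|\leq4$.

Take $\bm z\in\BS(\bm w,\bm y^k)$ for some $k$. Then
$k_1\leq k\leq k_2$. By Observation~1, $\bm y^k$ agrees at each
position with $\bm y^{k_1}$ or with $\bm y^{k_2}$, so it agrees with
$\bm w$ outside $I$. If $\bm z$ arose from $\bm w$ by changing a
symbol outside $I$, we would get
$\dH(\bm z,\bm y^k)=\dH(\bm w,\bm y^k)+1\geq2$, a contradiction. This
leaves at most $1+4(q-1)$ choices for $\bm z$.
\end{IEEEproof}

\section{Methodology}

We divide the intersection into two parts.

\begin{defn}
The \emph{corners} are the four sequences
$\bm x^{i_1},\bm y^{i_d},\bm x^{i_d},\bm y^{i_1}$, which need not be
distinct. Let $\Near$ be the set of $\bm z\in\BDS(\bm x,\bm y)$ at
Hamming distance at most $1$ from some corner, and let
$\Far\triangleq\BDS(\bm x,\bm y)\setminus\Near$.
\end{defn}

\begin{defn}
A \emph{closest pair} for $\bm z\in\BDS(\bm x,\bm y)$ is a pair
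$(j,k)$ that minimizes $|j-k|$ subject to
$\bm z\in\BS(\bm x^j,\bm y^k)$.
\end{defn}

Exchanging $\bm x$ and $\bm y$ preserves $\Near$ and $\Far$, and swaps
the two entries of a closest pair. By the definitions, a closest pair
for $\bm z\in\Far$ satisfies
\begin{equation}\label{eq-far}
j,k\notin\{i_1,i_d\}\quad\text{and}\quad\dH(\bm x^j,\bm y^k)\leq2.
\end{equation}

Let $\alpha$ be the greatest $i\in[1,i_1-1]$ with $x_i\neq x_{i+1}$,
and let $\beta$ be the least $i\in[i_d+1,n]$ with $y_{i-1}\neq y_i$.
If either index does not exist, it is omitted from the sets below.

\begin{lem}\label{lem-closest}
Let $(j,k)$ be a closest pair for $\bm z\in\Far$, and suppose $j<k$.
Then
$$\dH(\bm x^j,\bm y^k)=2,\qquad j\in\{\alpha,i_2\},\qquad
k\in\{i_{d-1},\beta\}.$$
If $j=\alpha$, then $\bm z$ is determined by $(j,k)$.
\end{lem}
\begin{IEEEproof}
By minimality, $\bm z$ lies in $\BS(\bm x^j)$ but not in
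$\BS(\bm x^{j+1})$. By Observation~1, this forces
$z_j=x_{j+1}\neq x_j$. In the same way, $\bm z\notin\BS(\bm y^{k-1})$
forces $y_{k-1}\neq y_k$. Therefore
\begin{equation}\label{eq-ends}
j\notin S\ \Rightarrow\ j\in T,\qquad\quad
k\notin S\ \Rightarrow\ k-1\in T.
\end{equation}
The interval $[j,k]$ meets $S$, since otherwise Observation~2 and
\eqref{eq-ends} would give $\dH(\bm x^j,\bm y^k)\geq d+1\geq3$.
Consequently $j\neq k-1$ whenever $j,k\notin S$, and by \eqref{eq-far}
we have $j<i_d$ and $k>i_1$. Observation~2 and \eqref{eq-ends} now
yield
\begin{equation}\label{eq-key}
\underbrace{|S\cap[1,j-1]|+\mathbf 1_{j\notin S}}_{\lambda}
+\underbrace{|S\cap[k+1,n]|+\mathbf 1_{k\notin S}}_{\rho}
+|T\cap[j+1,k-2]|\ \leq\ \dH(\bm x^j,\bm y^k)\ \leq\ 2,
\end{equation}
where $\mathbf 1$ denotes an indicator. We have $\lambda=0$ only if
$j=i_1$, and $\rho=0$ only if $k=i_d$. Both are excluded by
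\eqref{eq-far}. Hence $\lambda=\rho=1$, the distance equals $2$, and
$T\cap[j+1,k-2]=\emptyset$.

The equality $\lambda=1$ means that $j=i_2$ or $j<i_1$. In the latter
case, every $i$ with $j<i<i_1$ lies outside $S\cup T$, so
$x_i=y_i=x_{i+1}$. Since $x_j\neq x_{j+1}$, this gives $j=\alpha$.
Likewise, $\rho=1$ means that $k=i_{d-1}$ or $k>i_d$. In the latter
case, $y_{i-1}=x_i=y_i$ for $i_d<i<k$, which gives $k=\beta$.

Finally, if $j=\alpha$, then $j\in T$ by \eqref{eq-ends}, so $\bm x^j$
and $\bm y^k$ differ at position $j$. By Remark~\ref{rem-sub}, only
one element of $\BS(\bm x^j,\bm y^k)$ satisfies $z_j=x_{j+1}$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm-main}}

The next two lemmas correspond to the two terms of \eqref{eq-split}.

\begin{lem}\label{lem-near}
We have $|\Near|\leq2V$. If $d=2$, then $|\Near|\leq2V-q$.
\end{lem}
\begin{IEEEproof}
We first recover the known description of $\BD(\bm x,\bm y)$ (cf.\
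\cite[Lemma~2.12]{LSG}). Suppose $\bm x^j=\bm y^k$ with $j\leq k$. By
Observation~2, $S\subseteq[j,k]$ and $T\cap[j,k-1]=\emptyset$, and the
same observation then gives $\bm y^k=\bm x^{i_1}=\bm y^{i_d}$.
Symmetrically, if $j\geq k$, then $\bm x^j=\bm y^{i_1}=\bm x^{i_d}$.
So each element of $\BD(\bm x,\bm y)$ occurs at least twice in the
list of four corners. Thus $m\triangleq|\BD(\bm x,\bm y)|\leq2$, and
at most $4-2m$ corners lie outside $\BD(\bm x,\bm y)$.

If $m=2$, then $\Near\subseteq\BS(\bm x^{i_1})\cup\BS(\bm y^{i_1})$.
The two centers are at distance $d-1$, so both claims follow from
Remark~\ref{rem-sub}.

Suppose $m\leq1$. By Lemma~\ref{lem-off}, applied to $\bm x$ or to
$\bm y$, each corner outside $\BD(\bm x,\bm y)$ contributes at most
$4q-3$ sequences to $\Near$. Since
$2(4q-3)\leq10(q-1)\leq(n-2)(q-1)=V-q$, we obtain
$|\Near|\leq mV+(2-m)(V-q)\leq2V-q$.
\end{IEEEproof}

\begin{lem}\label{lem-far}
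The set $\Far$ satisfies the following bounds.
\begin{itemize}
\item[1)] If $d\geq3$, then $|\Far|\leq16$.
\item[2)] If $d=2$, then $|\Far|\leq2n-6-\delta_{q,2}$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
Fix a closest pair $(j,k)$ for each $\bm z\in\Far$.

1) If $j=k$, then $\dH(\bm x^j,\bm y^k)=|S\setminus\{j\}|$. By
\eqref{eq-far}, this distance is $2$, with $d=3$ and
$j=k=i_2=i_{d-1}$. Together with Lemma~\ref{lem-closest}, this shows
that every pair with $j\leq k$ belongs to
$\{\alpha,i_2\}\times\{i_{d-1},\beta\}$ and has
$\dH(\bm x^j,\bm y^k)=2$. By Remark~\ref{rem-sub}, these pairs account
for at most $4\cdot2=8$ sequences. By symmetry, so do the pairs with
$j\geq k$.

2) If $j<k$, then \eqref{eq-far} and Lemma~\ref{lem-closest} force
$(j,k)=(\alpha,\beta)$ and determine $\bm z$. By symmetry, at most two
sequences have $j\neq k$, and there are none unless $1<i_1<i_2<n$.

Now consider $j=k$. Write $\BS(\bm x,\bm y)=\{\bm u,\bm v\}$. Since
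$j\notin S$, Remark~\ref{rem-sub} gives $\bm z\in\{\bm u^j,\bm v^j\}$.
For $i\in S$, each of $\bm u,\bm v$ agrees with $\bm x$ or with
$\bm y$ outside position $i$, so $\bm u^i$ and $\bm v^i$ are corners.
Moving a deletion by one place changes at most one symbol, so $j$ must
belong to
$$J\triangleq\{t\in[n]:|t-i_1|\geq2\text{ and }|t-i_2|\geq2\}.$$
Thus the case $j=k$ has $2|J|$ candidates, namely $\bm u^t$ and
$\bm v^t$ for $t\in J$.

If $q=2$, one candidate is not in $\Far$. Indeed, $|J|\geq n-6>0$, and
an element $t\in J$ nearest to $S$ has $|t-i|=2$ for some $i\in S$.
The position $h=(t+i)/2$ is not in $S$, so $u_h=v_h$, whereas
$\{u_i,v_i\}=\{0,1\}$. We may therefore assume that $u_h=u_i$. Then
$\bm u^h=\bm u^i$ is a corner, and $\bm u^t$ is within distance $1$ of
it.

So at most $2|J|-\delta_{q,2}$ sequences have $j=k$. We always have
$|J|\leq n-3$. If $1<i_1<i_2<n$, then $|J|\leq n-4$, because $J$
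misses $i_1-1,i_1,i_2,i_2+1$. Hence
$|\Far|\leq\max\{2(n-3),\,2(n-4)+2\}-\delta_{q,2}=2n-6-\delta_{q,2}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm-main}]
For $d=2$, the bounds of Lemmas~\ref{lem-near} and~\ref{lem-far} add
up to \eqref{eq-split}. For $d\geq3$, they add up to $2V+16$, which is
at most \eqref{eq-split} because $2n\geq q+23$. The following example
attains the bound for every $q\geq2$.

\begin{exam}
Let $a=q-1$, let $\bm w=a0a0\cdots$ be alternating of length $n-2$,
and take
$$\bm x=01\bm w,\qquad\bm y=10\bm w.$$
Both $0\bm w$ and $1\bm w$ are common subsequences. So
$\BDS(\bm x,\bm y)$ contains $\BS(0\bm w)\cup\BS(1\bm w)$, a set of
size $2V-q$.

For $c\in\{0,1\}$, the sequence $cc\bm w$ is at Hamming distance $1$
from both $\bm x$ and $\bm y$. Hence $\BDS(\bm x,\bm y)$ also contains
$\bm z_{c,j}\triangleq(cc\bm w)^j$ for $j\in[4,n]$. Since
$c\bm w=(cc\bm w)^1$, Observation~1 gives
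$$\dH(\bm z_{c,j},c\bm w)=j-2-\delta_{c,a}.$$
As $\bm z_{c,j}$ starts with $c$, its distance from $(1-c)\bm w$ is
larger by one. The first symbol determines $c$, and the displayed
distance then determines $j$, so these $2(n-3)$ sequences are
distinct. They all lie outside $\BS(0\bm w)\cup\BS(1\bm w)$, except
for $\bm z_{1,4}$ when $q=2$. Therefore
$|\BDS(\bm x,\bm y)|\geq(2V-q)+(2n-6-\delta_{q,2})$.
\end{exam}

By \eqref{eq-split}, this completes the proof.
\end{IEEEproof}

\begin{rem}\label{rem-range}
The bound cannot hold without a condition of the form
$n\geq q/2+O(1)$. For $n\geq4$, the sequences $0101\cdots$ and
$1010\cdots$ have two common subsequences of length $n-1$ at Hamming
distance $n-1\geq3$. Their error balls thus share at least $2V$
sequences, which exceeds \eqref{eq-split} when $2n<q+6$.
\end{rem}

\section{Conclusions and future work}

We gave a short proof that, for $q\geq2$ and $n\geq\frac{q+23}{2}$,
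the largest intersection of two single-deletion single-substitution
balls whose centers are at Hamming distance at least $2$ has size
$2qn-3q-2-\delta_{q,2}$. In this range, $2qn-3q-1-\delta_{q,2}$
distinct reads therefore identify a codeword of any code with minimum
Hamming distance at least $2$.

We did not optimize the constants $4q-3$ and $16$, and there is a gap
between our condition on $n$ and the obstruction in
Remark~\ref{rem-range}. For one deletion and two substitutions, the
corresponding maximum is given in \cite{SCQ26} up to an additive
constant depending on $q$. Closest pairs can be defined for any number
of substitutions, and it would be interesting to know whether they
yield that constant by a short argument.

\end{document}
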